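# Counting the local minimizers of a value function criterion for nonsmooth Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many regularization parameters the value function criterion $F(\eta)^{1+\gamma}/\eta$ of Ito, Jin and Takeuchi can select. Let the operator have rank $n$. Let the data fitting and regularization functionals be even convex functions of the residual and of the solution, with growth exponent at most $p$, under a standard existence hypothesis. Then the number of local minimizers, averaged over $\gamma$ with the weight $(1+\gamma)^{-2}$, is at most $2(1+p\log3)(n+1)$. For every $\gamma$, at most $n$ of them are deeper than the factor $3^{p(1+\gamma)}$. Neither bound depends on the data or the conditioning. The proofs rest on a covering theorem, whose best constant for two seminorms is $(3+\sqrt5)/2$. We also bound the number of steps of the associated fixed point algorithm. In contrast, for any prescribed $\gamma$ the $L^2$-$\ell^1$ formulation can have exponentially many local minimizers, and a nonnegativity constraint can produce exponentially many of arbitrary depth.

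**keywords:** regularization parameter, nonsmooth functional, value function, balancing principle, L-curve

## 1 Introduction

Let $K:X\to Y$ be a bounded linear operator between real Banach spaces, and let $y^\delta$ be noisy data. Tikhonov regularization replaces the equation $Kx=y^\delta$ by the minimization of

$$\mathcal J_\eta(x)=\phi(x)+\eta\psi(x),\qquad \phi(x)=\phi_0(Kx-y^\delta).$$

To choose $\eta$ without knowing the noise level, Ito, Jin and Takeuchi [7] fix $\gamma>0$ and take a local minimizer of

$$\Phi_\gamma(\eta)=c_\gamma\frac{F(\eta)^{1+\gamma}}{\eta},\qquad F(\eta)=\inf_x\mathcal J_\eta(x),\qquad c_\gamma=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}.$$

Each of their experiments shows one distinct minimum. If there are several, the rule is ambiguous, and the output of their fixed point algorithm can depend on the initial guess. How many local minimizers can there be?

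For quadratic functionals the criterion is essentially that of Regińska [13]. Its local minimizers lie on convex parts of the L-curve, and algorithms that cope with several corners were developed in [3, 4]. The value function is then rational, and a degree count gives at most $n=\operatorname{rank}K$ local minimizers, see Remark 3.1. For nonsmooth functionals, multiple local minima of related criteria have been observed numerically [9], but we are not aware of any published count.

The closest results describe the regularization path. Mairal and Yu [10] showed that the $L^2$-$\ell^1$ path with $d$ unknowns has $(3^d+1)/2$ linear pieces in the worst case. Their approximate paths, like the approximate Pareto sets of [12], have a size that depends on the parameter range or on the encoding length. In linear programming, a central path can turn exponentially often [1], whereas suitable segments of it split into linearly many pieces [2].

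In this paper we answer the question for even convex functionals of polynomial growth (Assumption 2.1). This class contains four of the five formulations tested in [7], namely $L^2$-$TV$, $L^2$-$\ell^1$, $L^1$-$TV$ and the elastic net. We prove that the mean number of local minimizers is $O(n)$, and that at most $n$ of them are deep for any given $\gamma$. The first bound has the right order and the second is attained.

Two restrictions are necessary. For a single $\gamma$, the largest possible number of local minimizers for $L^2$-$\ell^1$ lies between $2^{\lfloor(d-1)/2\rfloor}-1$ and $2^d-1$. Under a nonnegativity constraint, as in the fifth formulation of [7], $2m$ unknowns can give $2^m-1$ arbitrarily deep local minimizers, simultaneously for all $\gamma$ in a prescribed compact set.

Section 2 proves the covering theorem and derives two estimates for the value function. Section 3 counts the local minimizers, and Section 4 treats the fixed point algorithm. Section 5 contains the extremal examples.

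**Notation** We write $t=\log\eta$, and $|E|$ for Lebesgue measure. Means over $\gamma\in(0,\infty)$ refer to the probability measure $d\mu=(1+\gamma)^{-2}d\gamma$, under which $1/(1+\gamma)$ is uniform on $(0,1)$. The symbol $C_p$ denotes constants depending only on $p$.

## 2 Properties of the value function

The following assumption is in force in Sections 2–4. Except in Corollary 3.1, the operator $K$ has finite rank $n$.

**Assumption 2.1.**

(a) The functionals $\phi_0:Y\to[0,\infty)$ and $\psi:X\to[0,\infty)$ are convex, even and zero at the origin. For some $p\ge1$, both satisfy $f(\lambda z)\le\lambda^pf(z)$ for all $z$ and all $\lambda\ge1$.

(b) The set $\mathcal A=\{(u,v):u\ge\phi(x),\ v\ge\psi(x)\text{ for some }x\}$ is closed in $\mathbb R^2$ and does not contain the origin.

Part (a) covers sums of powers of seminorms with exponents in $[1,p]$. The closedness in (b) follows from the compactness and lower semicontinuity hypotheses of [7, Assumption 2.1]. Excluding the origin only excludes $F\equiv0$.

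By (b), $F>0$ and every $\mathcal J_\eta$ has a minimizer $x_\eta$. Put $\phi_\eta=\phi(x_\eta)$ and $\psi_\eta=\psi(x_\eta)$. We recall from [7, Section 2] that $F$ is concave and nondecreasing, and that $D^+F(\eta)\le\psi_\eta\le D^-F(\eta)$. Moreover, for any selection of minimizers, $\phi_\eta$ is nondecreasing and $\psi_\eta$ is nonincreasing. Since $\mathcal A$ is closed, we may select $x_\eta$ so that both are right continuous. We study the share of the penalty in the value function,

$$\theta(t)=\frac{\eta\psi_\eta}{F(\eta)}\in[0,1],\qquad \eta=e^t.$$

It is right continuous, it jumps only downwards, and it is the right derivative of $\log F(e^t)$. Since $1-\theta=\phi_\eta/F$ and $d\phi_\eta\ge0$, the product rule for Stieltjes measures gives

$$\theta(t')-\theta(t)\le\int_t^{t'}\theta(1-\theta)\,ds\qquad(t<t').\tag{1}$$

### 2.1 A covering theorem

Put $\rho=\phi^{1/p}$, $\sigma=\psi^{1/p}$ and $\omega(\lambda)=\max\{\lambda,\lambda^{1/p}\}$. For $f\in\{\phi_0,\psi\}$ and $0<s<1$, Assumption 2.1(a) gives

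$$f(z+z')\le s^{1-p}f(z)+(1-s)^{1-p}f(z').$$

Taking the infimum over $s$ shows that $f^{1/p}$ is subadditive. Also $f(\lambda z)^{1/p}\le\omega(|\lambda|)f(z)^{1/p}$ for all real $\lambda$.

For $p=1$, $F$ is a $K$-functional. The use of consecutive differences below is borrowed from the fundamental lemma of interpolation theory [6].

**Lemma 2.1.** *Let $\Lambda>0$, $\alpha=1+2\omega(1/\Lambda)$ and $\beta=1+2\omega(\Lambda)$. For any $x_0,\dots,x_{n+1}\in X$ there exist $j\in\{0,\dots,n\}$ and $w\in X$ with*

$$\rho(w)\le\alpha\rho(x_{j+1}),\qquad\sigma(w)\le\beta\sigma(x_j).$$

*Proof.* Write $\rho_k=\rho(x_k)$ and $\sigma_k=\sigma(x_k)$. If $\rho_j\le\alpha\rho_{j+1}$ for some $j$, take $w=x_j$. If $\sigma_{j+1}\le\beta\sigma_j$, take $w=x_{j+1}$. So assume that $\rho_j>\alpha\rho_{j+1}$ and $\sigma_{j+1}>\beta\sigma_j$ for all $j$.

Let $d_k=x_{k+1}-x_k$. Since $K$ has rank $n$, there is a nontrivial relation $\sum_{k=0}^nc_kKd_k=0$. For $c_j\ne0$ define

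$$w_j=x_j-\sum_{k<j}\frac{c_k}{c_j}d_k,\qquad\text{so that}\qquad Kw_j=Kx_{j+1}+\sum_{k>j}\frac{c_k}{c_j}Kd_k.\tag{2}$$

Subadditivity gives $\sigma(d_k)\le\sigma_k+\sigma_{k+1}$ and $\phi_0(Kd_k)^{1/p}\le\rho_k+\rho_{k+1}$. Choose $j$ to maximize $|c_j|\Lambda^j$. Then $|c_k/c_j|\le\Lambda^{j-k}$, and the two formulas in (2) yield

$$\sigma(w_j)\le\sigma_j\Big[1+(1+\beta)\sum_{l\ge1}\Big(\frac{\omega(\Lambda)}\beta\Big)^l\Big]=\beta\sigma_j,$$

$$\rho(w_j)\le\rho_{j+1}\Big[1+(1+\alpha)\sum_{l\ge1}\Big(\frac{\omega(1/\Lambda)}\alpha\Big)^l\Big]=\alpha\rho_{j+1}.\qquad\square$$

The choice $\Lambda=1$ gives $\alpha=\beta=3$. For seminorms this can be improved.

**Lemma 2.2.** *If $p=1$, Lemma 2.1 also holds with $\alpha=\beta=G:=(3+\sqrt5)/2$.*

*Proof.* Suppose not. As before, the ratios $u_j=\sigma_j/\sigma_{j+1}$ and $v_j=\rho_{j+1}/\rho_j$ lie in $[0,1)$. With the same $c_k$, put $P_0=Q_n=0$ and, for $0\le j\le n$,

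$$P_{j+1}=|c_j|+u_j(|c_j|+P_j),\qquad Q_{j-1}=|c_j|+v_j(|c_j|+Q_j).$$

Then

$$\sigma_jP_j=\sum_{k<j}|c_k|(\sigma_k+\sigma_{k+1}),\qquad\rho_{j+1}Q_j=\sum_{k>j}|c_k|(\rho_k+\rho_{k+1}).$$

The last index with $c_j\neq0$ satisfies $P_{j+1}>0=Q_j$. Let $j$ be the first index with $P_{j+1}>Q_j$, so that $P_j\le Q_{j-1}$. Then $c_j\ne0$, since otherwise $P_{j+1}\le P_j\le Q_{j-1}\le Q_j$. Put $A=1+P_j/|c_j|$, $B=1+Q_j/|c_j|$, $u=u_j$ and $v=v_j$. By (2) and the choice of $j$,

$$\sigma(w_j)\le A\sigma_j,\qquad\rho(w_j)\le B\rho_{j+1},\qquad A\le2+vB,\qquad B\le2+uA.$$

If $u=0$, then $\sigma(w_j)=0$ and $B\le2$, so $w_j$ satisfies the assertion. The case $v=0$ is symmetric. Hence $u,v>0$.

No convex combination of $x_j$, $x_{j+1}$ and $w_j$ satisfies the assertion. Thus the triangle with vertices $(1,1/v)$, $(1/u,1)$ and $(A,B)$ misses the quadrant $(-\infty,G]^2$. Strict separation gives $a,b\ge0$ with $(a+b)(G-1)<1$ and

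$$a(1/u-1)\ge1,\qquad b(1/v-1)\ge1,\qquad a(A-1)+b(B-1)\ge1.$$

The first two inequalities imply

$$(1+b)A\le2(1+b)+bB,\qquad(1+a)B\le2(1+a)+aA.$$

Multiplying these by $a$ and $b$ and adding, we obtain $aA+bB\le2(a+b)+4ab$. With $s=a+b$ it follows that

$$1\le s+4ab\le s+s^2<(G-1)^{-1}+(G-1)^{-2}=1,$$

a contradiction. $\square$

We say that $w$ *$(\alpha,\beta)$-dominates* $x$ if $\phi(w)\le\alpha\phi(x)$ and $\psi(w)\le\beta\psi(x)$. An *$(\alpha,\beta)$-cover* is a subset of $X$ that contains such a $w$ for every $x\in X$.

**Theorem 2.1.** *For $\alpha,\beta$ as in Lemma 2.1, there is an $(\alpha^p,\beta^p)$-cover with at most $n+1$ elements. In particular there is such a $(3^p,3^p)$-cover. If $p=1$, there is such a $(G,G)$-cover.*

*Proof.* First let $\mathcal X_0\subset X$ be finite. Given $\mathcal X_j\neq\emptyset$, let $x_j$ minimize $\sigma$ on $\mathcal X_j$. Remove every $x$ for which some $w$ satisfies $\sigma(w)\le\beta\sigma(x_j)$ and $\rho(w)\le\alpha\rho(x)$, and call the remainder $\mathcal X_{j+1}$. The $w$ belonging to a removed point with smallest $\rho$ dominates all the removed points. If $\mathcal X_{n+1}$ were nonempty, then $x_0,\dots,x_{n+1}$ would contradict Lemma 2.1 or 2.2. Hence $n+1$ vectors dominate $\mathcal X_0$.

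Now let $\bar{\mathcal A}$ be the closure of $\mathcal A$ in $[0,\infty]^2$. For $x\in X$, the tuples in $\bar{\mathcal A}^{n+1}$ having an entry $(u,v)$ with $u\le\alpha^p\phi(x)$ and $v\le\beta^p\psi(x)$ form a compact set. These sets have the finite intersection property, so they share a tuple. Its finite entries lie in $\mathcal A$ by Assumption 2.1(b), and they provide the cover. $\square$

Theorem 5.3 shows that $G$ is the best constant valid for all $n$.

### 2.2 Where the two terms are comparable

The next result shows that the data fitting term and the penalty can be comparable only on a set of logarithmic length $O(n)$.

**Theorem 2.2.** *We have*

$$I:=\int_{\mathbb R}\theta(1-\theta)\,dt\le2(1+p\log3)(n+1),\tag{3}$$

*and, for $0<\varepsilon\le\frac12$,*

$$|\{t:\varepsilon\le\theta(t)\le1-\varepsilon\}|\le C_p(n+1)\log(1/\varepsilon).\tag{4}$$

*Proof.* Given a cover, assign to each $\eta$ an element $w$ dominating $x_\eta$, and put $(u,v)=(\phi(w),\psi(w))$. Since $x_\eta$ is a minimizer, $\phi_\eta\le u$ or $\psi_\eta\le v$. This divides the parameters into at most $2(n+1)$ measurable classes. We shall also use the symmetry

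$$(\phi,\psi,\eta,F,\theta)\longleftrightarrow(\psi,\phi,1/\eta,F/\eta,1-\theta).$$

For (3), take a $(3^p,3^p)$-cover. We have $\theta(1-\theta)\,dt=\phi_\eta F^{-2}dF$. On a class with $3^{-p}u\le\phi_\eta\le u$, the integral vanishes if $u=0$. Otherwise it is at most

$$\int_{3^{-p}u}^\infty\min\{u,s\}\,\frac{ds}{s^2}=p\log3+1.$$

The other classes are symmetric, which proves (3).

For (4), take $\Lambda=(8p/\varepsilon)^p$. This gives a $(1+\varepsilon/2,L)$-cover with $\log L\le C_p\log(1/\varepsilon)$. We restrict each class to the parameters with $\varepsilon\le\theta\le\frac12$.

On a class with $\phi_\eta\le u\le(1+\varepsilon/2)\phi_\eta$, we have $F-u\ge\varepsilon F/2$ and $F\le2u$. Hence $\varepsilon u/2\le F-u\le u$ and $u>0$. If $\eta<\eta'$ belong to the class, then $\phi_{\eta'}\le u$ gives

$$F(\eta)-u\le\phi_{\eta'}-u+\eta\psi_{\eta'}\le\frac\eta{\eta'}\big(F(\eta')-u\big).$$

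So the class has diameter at most $\log(2/\varepsilon)$ in the variable $t$.

On a class with $v/L\le\psi_\eta\le v$, the nonincreasing function $F/\eta=\psi_\eta/\theta$ takes values in $[v/L,v/\varepsilon]$. Its logarithmic derivative there is $\theta-1\le-\frac12$. So the class has measure at most $2\log(L/\varepsilon)$.

The range $\frac12\le\theta\le1-\varepsilon$ is symmetric, with $1/\Lambda$ in place of $\Lambda$. $\square$

**Remark 2.1.** By (1), the total variation of $\theta$ is at most $2I+1$. The L-curve $(\log\phi_\eta,\log\psi_\eta)$ has slope $-(1-\theta)/\theta$ wherever it is smooth, and the corresponding angle is 2-Lipschitz in $\theta$. This angle therefore turns by at most $4I+2=O(n)$ in total, however many kinks the path has.

## 3 Local minimizers of the criterion

Put $\ell=1/(1+\gamma)$. The one-sided derivatives of $\log\Phi_\gamma(e^t)$ are $\theta(t\pm)/\ell-1$. Since $\theta$ jumps only downwards, every local minimizer satisfies $\theta=\ell$. This is the balancing principle $\phi_\eta=\gamma\eta\psi_\eta$ of [7].

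**Definition 3.1.** Let $D\ge1$. A local minimizer $\eta^*$ is *$D$-deep* if there are $0<a<\eta^*<b$ such that $\eta^*$ is the smallest minimizer of $\Phi_\gamma$ on $[a,b]$ and $\min\{\Phi_\gamma(a),\Phi_\gamma(b)\}>D\,\Phi_\gamma(\eta^*)$.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $K$ have rank $n$, and let $N(\gamma)$ be the number of local minimizers of $\Phi_\gamma$ in $(0,\infty)$.*

*(a) $\int N\,d\mu\le I\le2(1+p\log3)(n+1)$.*

*(b) For every $\gamma$, at most $n$ local minimizers are $3^{p(1+\gamma)}$-deep.*

*(c) For every $\gamma$ and $0<\varepsilon\le1$, at most $1+2(1+\gamma)^2I/(\gamma\sqrt\varepsilon)$ local minimizers are $e^\varepsilon$-deep.*

*Proof.* (a) Discard the countably many $\ell$ that are values of $\theta$ at dyadic rationals. For the remaining $\ell$, the function $\Phi_\gamma$ is constant on no interval. Let $U_m(\ell)$ count the integers $k$ with

$$\theta(k2^{-m})<\ell<\theta((k+1)2^{-m}).$$

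Each such interval has a local minimizer in its interior, so $U_m\le N$. Conversely, arbitrarily close to a local minimizer there are points on its left with $\theta<\ell$ and points on its right with $\theta>\ell$. By right continuity they can be taken dyadic. Hence $U_m\to N$. By (1),

$$\int_0^1U_m\,d\ell=\sum_k\big[\theta((k+1)2^{-m})-\theta(k2^{-m})\big]_+\le I,$$

and Fatou's lemma gives (a).

For (b) and (c), let $\eta_1<\eta_2$ be $D$-deep, with intervals $[a_1,b_1]$ and $[a_2,b_2]$. If $\Phi_\gamma(\eta_1)\le\Phi_\gamma(\eta_2)$, then $a_2>\eta_1$. Otherwise $b_1<\eta_2$. In both cases

$$\max_{[\eta_1,\eta_2]}\Phi_\gamma>D\max\{\Phi_\gamma(\eta_1),\Phi_\gamma(\eta_2)\}.\tag{5}$$

(b) Let $D=3^{p(1+\gamma)}$, and take a $(3^p,3^p)$-cover with at most $n+1$ elements. For an element $w$, the function $c_\gamma\mathcal J_\eta(w)^{1+\gamma}/\eta$ majorizes $\Phi_\gamma$ and is log-convex in $t$. It is at most $D\,\Phi_\gamma(\eta)$ whenever $w$ dominates $x_\eta$. By (5), $w$ can dominate the solution belonging to at most one $D$-deep minimizer. The element that dominates $x=0$ has $\psi(w)=0$. Its majorant is decreasing, so it serves no $D$-deep minimizer at all. This leaves at most $n$.

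(c) Let $t_i=\log\eta_i$ and $J=\int_{t_1}^{t_2}\theta(1-\theta)\,dt$. By (1), $\theta\le\ell+J$ on $[t_1,t_2]$. Suppose that $J\le(1-\ell)/2$. Then $\theta(1-\theta)\ge\ell(1-\ell)/2$ wherever $\theta>\ell$ in this interval, and (5) gives

$$\ell\varepsilon\le\int_{t_1}^{t_2}(\theta-\ell)_+\,dt\le J\cdot\frac{2J}{\ell(1-\ell)}.$$

Thus $J\ge\ell(1-\ell)\sqrt\varepsilon/2$, and this also holds if $J>(1-\ell)/2$. Summing over consecutive minimizers proves (c). $\square$

**Remark 3.1.** For squared Hilbert norms, $F=a+\sum_{i=1}^nb_i\eta/(\eta+\lambda_i)$ with $a,b_i\ge0$ and $\lambda_i>0$. Then $(1+\gamma)\eta F'-F$ has at most $2n$ positive zeros and is negative for large $\eta$. Hence $N(\gamma)\le n$ for every $\gamma$. Theorem 5.2 shows that this fails for nonsmooth functionals.

**Remark 3.2.** On a window $[\eta_{\min},\eta_{\max}]$, inequality (1) alone bounds the mean count by $\frac14\log(\eta_{\max}/\eta_{\min})$. This is smaller than the bound in (a) when the window is short. The theorem removes the dependence on the window.

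For ill-posed problems, the rank can be replaced by an effective rank.

**Corollary 3.1.** *Let Assumption 2.1 hold, with $K$ of any rank. Suppose that an operator $\tilde K$ of rank $n$ satisfies $\phi_0((K-\tilde K)x)\le\tau\psi(x)$ for all $x$. Then the mean number of local minimizers in $[\tau/\gamma,\infty)$ is at most $2(1+p\log9)(n+1)$. For every $\gamma$, at most $n$ of them are $9^{p(1+\gamma)}$-deep.*

*Proof.* Let $X_\tau=\{x:\phi(x)\ge\tau\psi(x)\}$, which contains $0$. Define $\tilde\rho$ using $\tilde K$, so that $|\rho-\tilde\rho|\le\tau^{1/p}\sigma$. If $x\in X_\tau$, $\tilde\rho(w)\le3\tilde\rho(x)$ and $\sigma(w)\le3\sigma(x)$, then

$$\rho(w)\le3\rho(x)+6\tau^{1/p}\sigma(x)\le9\rho(x).$$

Apply the finite step in the proof of Theorem 2.1 to $\tilde K$, and the compactness step to $K$. We obtain $n+1$ vectors that $(9^p,9^p)$-dominate $X_\tau$.

The parameters with $x_\eta\in X_\tau$ form a half-line, and a local minimizer lies in it exactly when $\gamma\eta\ge\tau$. Its endpoint is a local minimizer for at most one $\gamma$. The proofs of (3) and of Theorem 3.1(a), (b) now apply on this half-line. $\square$

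For example, if $\tau\le Ce^{-cn^2}$ can be achieved for every $n$, the mean count is $O(\sqrt{\log(1/\tau)})$ as $\tau\to0$.

## 4 Numerical algorithm

The fixed point algorithm of [7] computes any minimizer $x_{k+1}$ of $\mathcal J_{\eta_k}$ and sets

$$\eta_{k+1}=\frac{\phi(x_{k+1})}{\gamma\psi(x_{k+1})}.$$

The sequence $\eta_k$ is monotone [7, Lemma 4.1]. Fast convergence is observed there, but no bound on the number of steps is given.

We start in a window $[\eta_{\min},\eta_{\max}]$ with $T=\log(\eta_{\max}/\eta_{\min})\ge1$. We stop as soon as $\eta_{k+1}$ leaves the window or $|\log(\eta_{k+1}/\eta_k)|<\varepsilon$, where $0<\varepsilon\le1$. Monotonicity alone allows about $T/\varepsilon$ steps.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, the number of steps is bounded by a measurable function $M(\gamma)$, independent of the initial guess and of the choice of minimizers, such that*

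$$M(\gamma)\le C_p(n+1)(1+|\log\gamma|)\big(\varepsilon^{-1}+\log T\big),\qquad\int M\,d\mu\le C_p(n+1)\log\frac{2T}\varepsilon.$$

*Proof.* Put $t_k=\log\eta_k$ and

$$g(t)=\log\frac{\gamma\theta(t)}{1-\theta(t)}=t-\log\frac{\phi_\eta}{\gamma\psi_\eta},\qquad E_S=\{t:|g(t)|\le3S\}.$$

Since $\phi_\eta/\psi_\eta$ is nondecreasing, $g(t)\ge t-t_{k+1}$ for $t<t_k$, and $g(t)\le t-t_{k+1}$ for $t>t_k$.

Suppose that the sequence decreases. Then $g>0$ on every interval $(t_{k+1},t_k)$. If $S\le t_k-t_{k+1}<2S$, then $g\le3S$ on $(t_k,t_k+S)$. For the steps of this size, the intervals $(t_k,t_k+S)$ are disjoint, and all but the first lie in the range already traversed. Hence there are at most $1+|E_S|/S$ such steps. For an increasing sequence, the same argument applies to the intervals $(t_k-S,t_k)$. We may therefore take

$$M(\gamma)=1+\sum_S\big(1+|E_S|/S\big),$$

where $S$ runs over the powers of two in $(\varepsilon/2,T]$.

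By (4), $|E_S|\le C_p(n+1)(1+S+|\log\gamma|)$. This proves the first estimate. It also bounds the mean of each term with $S>1$ by $C_p(n+1)$.

Under $\mu$, the variable $-\log\gamma$ has the density $e^u/(1+e^u)^2$. The logarithm of this density is 1-Lipschitz, and the density equals $\theta(1-\theta)$ at $u=\log(\theta/(1-\theta))$. For $S\le1$, Fubini's theorem thus gives $\int|E_S|\,d\mu\le6e^3SI$. By (3), these terms also have mean at most $C_p(n+1)$. There are $O(\log(2T/\varepsilon))$ terms, which proves the second estimate. $\square$

## 5 Extremal examples

### 5.1 Norm penalties with and without constraint

Here $\phi=\|Kx-y^\delta\|^r$ and $\psi=\|x\|^q$. The exponents $r,q\ge1$ and the norms on the finite-dimensional spaces $X$ and $Y$ are arbitrary but fixed.

Part (b) below is a counterpart of the linear programs in [1]. It uses the reflection technique of [5, 8], applied to a hyperbola.

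**Theorem 5.1.** *Let $D\ge1$, and let $\Gamma\subset(0,\infty)$ be compact.*

*(a) There is a problem with $K\in\mathbb R^{(n+1)\times n}$ for which $\Phi_\gamma$ has at least $n$ local minimizers that are $D$-deep, for every $\gamma\in\Gamma$.*

*(b) If $\mathcal J_\eta$ is minimized over $x\ge0$, there is a problem with $K\in\mathbb R^{(m+1)\times2m}$ for which $\Phi_\gamma$ has at least $2^m-1$ such minimizers, for every $\gamma\in\Gamma$.*

*Proof.* Let $N$ be the asserted number. For every $\kappa\ge4$ we construct a problem with the following properties, where $c$ is independent of $\kappa$.

(i) For $1\le k\le N$, some admissible $x$ has $\|Kx-y^\delta\|\le c\kappa^{-k}$ and $\|x\|\le c\kappa^k$.

(ii) For $0\le j\le N$, every admissible $x$ has $\|Kx-y^\delta\|\ge\kappa^{-j}/c$ or $\|x\|\ge\kappa^{j+1}/c$.

The choice of norms affects only $c$. Put $\eta_k=\kappa^{-(r+q)k}$. Then $F(\eta_k)\le c'\kappa^{-rk}$ and $F(\kappa^{-q}\eta_j)\ge\kappa^{-rj}/c'$, with $c'$ independent of $\kappa$. Since $\kappa^{-q}\eta_{k-1}=\kappa^r\eta_k$, we get

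$$\frac{\Phi_\gamma(\kappa^{-q}\eta_k)}{\Phi_\gamma(\eta_k)}\ge\frac{\kappa^q}{c'^{\,2+2\gamma}},\qquad\frac{\Phi_\gamma(\kappa^r\eta_k)}{\Phi_\gamma(\eta_k)}\ge\frac{\kappa^{r\gamma}}{c'^{\,2+2\gamma}}.$$

For large $\kappa$ and all $\gamma\in\Gamma$, each of the $N$ disjoint intervals $(\kappa^{-q}\eta_k,\kappa^r\eta_k)$ thus contains a $D$-deep minimizer.

(a) Let $Kx-y^\delta$ have the components $\kappa^{1-2k}x_k-\kappa^{1-k}$ for $1\le k\le n$, and a last component $\kappa^{-n}$. The vectors $(\kappa,\dots,\kappa^k,0,\dots,0)$ give (i). For (ii) with $j<n$, either $x_{j+1}\ge\kappa^{j+1}/2$, or component $j+1$ of the residual has modulus at least $\kappa^{-j}/2$. For $j=n$, use the last component.

(b) Write $x=(a,b)\in\mathbb R^m\times\mathbb R^m$, and put $\lambda_i=\kappa^{2^i-1}$ and

$$u_i(a)=1+\sum_{l\le i}a_l,\qquad v_i(a)=1-\sum_{l\le i}\frac{a_l}{\lambda_l},\qquad h_i(a)=\lambda_iv_{i-1}(a)-u_{i-1}(a).$$

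Let $Kx-y^\delta$ have the components $v_m(a)$ and $a_i+\lambda_ib_i-h_i(a)$ for $1\le i\le m$.

Let $z_k=(\kappa^k,\kappa^{-k})$. The linear map $R_i(u,v)=(\lambda_iv,u/\lambda_i)$ sends $z_k$ to $z_{2^i-1-k}$. As $a_i$ runs from $0$ to $h_i(a)$, the point $(u_i,v_i)$ runs along the segment from $(u_{i-1},v_{i-1})$ to its image under $R_i$. Moreover $0\le\lambda_iv-u\le\lambda_i$ on the convex hull of $z_0,\dots,z_{2^{i-1}-1}$. By induction, $(u_m,v_m)$ maps

$$\mathcal Q=\{a:0\le a_i\le h_i(a)\text{ for all }i\}$$

into the convex hull of $z_0,\dots,z_N$, and it attains every $z_k$.

Take $a\in\mathcal Q$ attaining $z_k$, and set $b_i=(h_i(a)-a_i)/\lambda_i\in[0,1]$. Then $\|Kx-y^\delta\|_1=\kappa^{-k}$ and $\|x\|_1\le\kappa^k+m$, which gives (i).

For any $x\ge0$, define $\bar a\in\mathcal Q$ recursively by $\bar a_i=\min\{a_i,h_i(\bar a)\}$. Each $h_i$ is nonincreasing in every variable, so

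$$0\le a_i-\bar a_i\le|a_i+\lambda_ib_i-h_i(a)|.$$

Hence $v_m(\bar a)\le\|Kx-y^\delta\|_1$ and $u_m(\bar a)\le1+\|x\|_1$. A convex combination of the $z_k$ puts weight at least $\frac12$ on $k\le j$ or on $k>j$. So $v_m(\bar a)\ge\kappa^{-j}/2$ or $u_m(\bar a)\ge\kappa^{j+1}/2$, which gives (ii). $\square$

Part (a) shows that the number $n$ in Theorem 3.1(b) is attained. It also shows that no bound smaller than $n$ can hold in Theorem 3.1(a). The minimizers in (b) are spread over an exponentially long range of $\log\eta$, as Remark 3.2 requires.

### 5.2 $L^2$-$\ell^1$

Let $\phi=\|Kx-y^\delta\|_2^2$ and $\psi=\|x\|_1$ on $\mathbb R^d$. As in [7, Section 3.1], we use the weighted arithmetic–geometric mean inequality

$$c_\gamma\frac{(u+\eta v)^{1+\gamma}}\eta\ge u^\gamma v\qquad(u,v>0),\tag{6}$$

in which equality holds exactly when $u=\gamma\eta v$. It links the criterion to the minimization of a product, a problem that is NP-hard for linear factors over polytopes [11]. The lower bound below uses the sawtooth representation of the square from [14].

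**Theorem 5.2.** *Fix $\gamma>0$.*

*(a) Every $L^2$-$\ell^1$ problem with $d$ unknowns and $y^\delta\ne0$ has $N(\gamma)\le2^d-1$.*

*(b) For every $m\ge1$, some problem with $K\in\mathbb R^{(m+1)\times(2m+1)}$ has $N(\gamma)\ge2^m-1$.*

*Proof.* (a) Let $\eta$ be a local minimizer, and let $S\neq\emptyset$ be the support of $x_\eta$. We show that $S$ determines $\eta$.

For $x$ near $x_\eta$, the number $\eta'=\phi(x)/(\gamma\psi(x))$ is near $\eta$. The equality case of (6) gives $\phi(x)^\gamma\psi(x)\ge\Phi_\gamma(\eta')\ge\Phi_\gamma(\eta)$. Thus $x_\eta$ is a local minimizer of $\phi^\gamma\psi$.

Let $P$ project orthogonally onto the span of the columns in $S$. Put $a=\|y^\delta-Py^\delta\|^2$, $r=P(y^\delta-Kx_\eta)$ and $R=\|r\|$. Choose $z$ supported in $S$ with $Kz=r$. Along $x_\eta+sz$ we have $\phi=a+(1-s)^2R^2$. For small $|s|$ the function $\psi$ is affine, and its slope is $2R^2/\eta$ by optimality. The second derivative of $\gamma\log\phi+\log\psi$ at $s=0$ equals $2\gamma R^2\phi_\eta^{-2}(a-(1+2\gamma)R^2)$. Therefore

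$$(1+2\gamma)R^2\le a.\tag{7}$$

Suppose that local minimizers $\eta_1<\eta_2$ share the support $S$, and index their quantities accordingly. The two subgradient inequalities for $\psi$ and the Cauchy–Schwarz inequality give

$$\frac{2R_2}{\eta_2}(R_2-R_1)\le\psi_1-\psi_2\le\frac{2R_1}{\eta_1}(R_2-R_1).$$

If $R_1=R_2$, then $\phi_1=\phi_2$ and $\psi_1=\psi_2$, so the balancing principle gives $\eta_1=\eta_2$. Hence $R_1<R_2$ and $\eta_1/\eta_2\le R_1/R_2$. Using the balancing principle again,

$$2\gamma R_1(R_2-R_1)\ge\phi_1-\frac{\eta_1}{\eta_2}\phi_2\ge\phi_1-\frac{R_1}{R_2}\phi_2=(R_2-R_1)\Big(\frac a{R_2}-R_1\Big).$$

So $a\le(1+2\gamma)R_1R_2<(1+2\gamma)R_2^2$, which contradicts (7).

(b) Put $h_m=0$ and, for $i=m,\dots,1$,

$$g_i(u)=2^{1-i}u+4^{-i}+h_i(u),\qquad h_{i-1}(s)=g_i(|s|-2^{-i}).$$

By induction, $h_i$ is convex and $2^{1-i}$-Lipschitz, while $g_i$ is convex, nondecreasing and $2^{2-i}$-Lipschitz. Write $h=h_0$. Let $\zeta(s)$ be the result of applying the maps $s\mapsto|s|-2^{-i}$ for $i=1,\dots,m$ in turn. Telescoping gives $h(s)=s^2-\zeta(s)^2$. The function $\zeta$ has slopes $\pm1$ and vanishes at the $2^m$ points $\sum_i\pm2^{-i}$ of $(-1,1)$.

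Let $c=\frac12+\frac1{4\gamma}$ and $v(s)=2\gamma-\varepsilon s+c\varepsilon^2h(s)$. Take $0<\varepsilon\le\min\{\frac13,\frac1{4c}\}$ so small that $v>0$ on $[-1,1]$. The function $v$ is convex and strictly decreasing.

Write $x=(x_0,\varepsilon a,\varepsilon b)$ with $a,b\in\mathbb R^m$, and define affine functions of $x$ by

$$1+\varepsilon s_0=x_0+\varepsilon\sum_{i=1}^m(a_i+b_i),\qquad s_i=a_i+b_i-2^{-i},\qquad L=\sum_{i=1}^m(2^{1-i}s_i+4^{-i}).$$

The problem is given by

$$\phi(x)=(2\gamma-\varepsilon s_0+c\varepsilon^2L)^2+M\sum_{i=1}^m(a_i-b_i-s_{i-1})^2.$$

As $M\to\infty$, the value function converges pointwise to that of the problem constrained by $a_i-b_i=s_{i-1}$, because $\psi$ is coercive. Finitely many strict local minimizers of the limit criterion yield as many local minimizers for large $M$. It therefore suffices to treat the constrained problem.

Let $x$ satisfy the constraints, and let $\varepsilon\nu$ be the sum of the negative parts of its entries. Then $\psi(x)=1+\varepsilon s$ with $s=s_0+2\nu$. Since $a_i+b_i\ge|s_{i-1}|-2(a_i^-+b_i^-)$, we have

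$$g_i(s_i)\ge h_{i-1}(s_{i-1})-4(a_i^-+b_i^-).$$

Summation gives $L\ge h(s_0)-4\nu\ge h(s)-8\nu$. As $4c\varepsilon\le1$, it follows that $\phi(x)\ge v(s)_+^2$. For each $s\in[-1,1]$, equality is attained by $s_0=s$, $a_i=s_{i-1}^+$ and $b_i=s_{i-1}^-$, since then $x_0\ge1-3\varepsilon\ge0$. Hence

$$F(\eta)=\min_{s\in\mathbb R}\ \big[v(s)_+^2+\eta(1+\varepsilon s)\big]\tag{8}$$

whenever this minimum is attained in $[-1,1]$.

Uniformly on $[-1,1]$,

$$H(s):=\log\big[v(s)^{2\gamma}(1+\varepsilon s)\big]=2\gamma\log(2\gamma)-c\varepsilon^2\zeta(s)^2+O(\varepsilon^3).$$

For small $\varepsilon$, $H$ thus has a local minimizer $s^*$ in each of the $2^m-1$ gaps between the above zeros of $\zeta$. It is strict, because $H$ is piecewise strictly concave.

Put $\eta^*=v(s^*)^2/(\gamma(1+\varepsilon s^*))$. Distinct $s^*$ give distinct $\eta^*$. For $\eta=\eta^*$, the one-sided derivatives at $s^*$ of the bracket in (8) are positive multiples of those of $H$. The bracket is convex, and strictly convex on $[-1,1]$. So $s^*$ is its unique minimizer, and the minimizer $s(\eta)$ tends to $s^*$ as $\eta\to\eta^*$. By (6), for $\eta$ near $\eta^*$,

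$$\Phi_\gamma(\eta)\ge e^{H(s(\eta))}\ge e^{H(s^*)}=\Phi_\gamma(\eta^*).$$

Equality forces $s(\eta)=s^*$ and then $\eta=\eta^*$. Thus each $\eta^*$ is a strict local minimizer. $\square$

### 5.3 $L^\infty$-$\ell^1$

**Theorem 5.3.** *For every $C<G$ there is a finite-dimensional problem, with a weighted $\ell^\infty$ norm $\phi_0$ and a weighted $\ell^1$ norm $\psi$, that has no $(C,C)$-cover with $\operatorname{rank}K+1$ elements.*

*Proof.* For $\kappa\ge2$, define $K\in\mathbb R^{N\times N}$ by

$$K_{jk}=1+\kappa-(-\kappa)^{j-k}\quad(k\ge j),\qquad K_{jk}=(-\kappa)^{k-j+1}\quad(k<j),$$

and put

$$\phi(x)=\max_j\kappa^{-j}|1+\kappa-(Kx)_j|,\qquad\psi(x)=\sum_k\kappa^k|x_k|.$$

Since $1+\kappa+\kappa^{-1}\le\kappa^2$, we have $|K_{jk}|\le\kappa^{k-j+1}$ and $|1+\kappa-K_{jk}|\le\kappa^{j-k}$ for all $j,k$. The unit vectors therefore satisfy $\phi(e_k)\le\kappa^{-k}$ and $\psi(e_k)=\kappa^k$, and

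$$\kappa^j\phi(x)+\kappa^{1-j}\psi(x)\ge1+\kappa\qquad\text{for all }x\text{ and }1\le j\le N.$$

Put $e_0=0$. If one vector $(C,C)$-dominates $e_i$ and $e_j$ with $i<j$, this inequality gives $2C\ge1+\kappa$. So for $\kappa>2C-1$, every cover has at least $N+1$ elements. It remains to choose such a $\kappa$, and $N$, so that $K$ is singular.

Subtract from each column of $K$, except the first, the original preceding column. The result is $2\kappa\,\mathrm{Id}-SW$, where

$$S_{jk}=(-\kappa)^{-|j-k|},\qquad W=\operatorname{diag}(\kappa,1+\kappa,\dots,1+\kappa).$$

Let $\lambda_N(\kappa)$ be the largest eigenvalue of $W^{1/2}SW^{1/2}$, which is similar to $SW$. Absolute row sums give $\lambda_N(\kappa)\le(1+\kappa)^2/(\kappa-1)$. The Rayleigh quotient of the vector $((-1)^k)_k$ shows that $\lambda_N(\kappa)$ tends to this bound as $N\to\infty$.

The bound exceeds $2\kappa$ for $2\le\kappa<2+\sqrt5=2G-1$, and it equals $2\kappa$ at $\kappa=2+\sqrt5$. Choose $\kappa_0\in[2,2+\sqrt5)$ with $\kappa_0>2C-1$, and then $N$ with $\lambda_N(\kappa_0)>2\kappa_0$. By continuity, $\lambda_N(\kappa)=2\kappa$ for some $\kappa\in(\kappa_0,2+\sqrt5]$. For this $\kappa$ the matrix $K$ is singular. $\square$

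## 6 Conclusions

For even convex functionals of polynomial growth, the rank of the operator controls the ambiguity of the value function criterion. It bounds the mean number of local minimizers and the number of deep ones. Together with the tolerance and the parameter window, it also bounds the length of the fixed point iteration. For a single exponent the number of shallow minimizers can still be exponential, and under a nonnegativity constraint so can the number of deep ones.

We have not determined the best constant in Theorem 3.1(a), or the exact growth rate between $2^{d/2}$ and $2^d$ in Theorem 5.2. The results count the candidate parameters, and do not decide which of them gives the best reconstruction.
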